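# A Necessary and Sufficient Condition for Convergence of Steepest Descent beyond Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Roach characterised the strong convergence of steepest descent for bounded quasi-accretive operators that satisfy their condition (I) on a uniformly smooth Banach space. We let the bound on the step depend continuously on the current point and the elapsed time. Their criterion then holds in every space with Fréchet differentiable norm and, for continuous operators, in every real Banach space. For bounded strongly quasi-accretive operators, with or without demicontinuity, we determine exactly the spaces in which such a variable bound suffices and those in which a constant bound suffices.

## 1. Introduction

This paper determines how much smoothness of a real Banach space $X$ is needed to solve $Ax=0$ by the steepest descent process

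$$x_{n+1}=x_n-t_nAx_n,\qquad t_n>0,\quad \sum_{n=0}^\infty t_n=\infty,\quad t_n\to0. \tag{$*$}$$

We write $\tau_n=t_0+\dots+t_{n-1}$ for the elapsed time, with $\tau_0=0$.

Let $J$ be the normalized duality mapping. A *gauge* is a function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$ whose infimum on each compact subinterval of $(0,\infty)$ is positive. An operator $A:X\to X$ with nonempty zero set $N(A)$ is *strongly quasi-accretive* if there is a gauge $\phi$ such that, for all $x\in X$ and $p\in N(A)$, some $j\in J(x-p)$ satisfies

$$\langle Ax,j\rangle\ge\phi(\|x-p\|)\|x-p\|. \tag{1.1}$$

It is *quasi-accretive* if this holds with right-hand side $0$. It satisfies *condition* (I) if, in addition, $j$ can be chosen with $\langle Ax,j\rangle>0$ whenever $Ax\ne0$. When $J$ is single-valued, this is condition (I) of [12]. Every strongly quasi-accretive operator satisfies (I). We call $A$ *bounded* if it is bounded on bounded sets, and *demicontinuous* if it is norm-to-weak continuous.

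The criterion of Xu and Roach for convergence to $x^*\in N(A)$ is that

$$\langle Ax_n,j_n\rangle\ge\phi(\|x_n-x^*\|)\|x_n-x^*\|\quad\text{for some } j_n\in J(x_n-x^*),\quad n\ge0. \tag{1.2}$$

The convergence theorems known to us for this class of operators are of two kinds.

(i) *The space is uniformly smooth.* Xu and Roach [12] treat bounded quasi-accretive operators satisfying (I). They show that convergence to $x^*$ implies (1.2) for a strictly increasing gauge $\phi$. Conversely, (1.2) implies convergence if $t_n\le T(x_0)$, where the constant $T(x_0)$ also depends on $\phi$. For related results see Zhou and Jia [14] and Morales and Chidume [11].

(ii) *The space is arbitrary and the operator is uniformly continuous.* See Moore and Nnoli [10] and Chidume, Djitté and Ezeora [1]. Chidume and Zegeye [2] work with the hypothesis $\|Ax_{n+1}-Ax_n\|\to0$.

The criterion is studied further by Zhou [13]. Kohlenbach and Powell [9] derive rates for theorems of both kinds from a common lemma.

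Two questions remain. Does the criterion survive when neither uniformity is assumed? And in which spaces does it hold with a constant bound on the steps?

Theorem 1 answers the first. With a continuous bound $t_n\le T(x_n,\tau_n)$, the criterion holds in every Banach space for bounded operators satisfying (I), under a pointwise condition (S). This condition concerns only those $x$ for which the norm is not Fréchet differentiable at $x-x^*$. The function $T$ depends on $A$, $x_0$ and $x^*$, but not on $\phi$. For continuous operators, Theorem 4 replaces it by an explicit backtracking rule.

Theorem 2 answers the second. Under the same hypotheses, a constant bound suffices if uniform smoothness fails only along sequences that have a cluster point. This contains the theorem of Xu and Roach. Theorem 3 shows that (S) cannot be omitted at even one point, and that the geometric hypothesis of Theorem 2 is necessary.

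State-dependent step bounds for finite-dimensional differential equations were studied by Karafyllis and Grüne [8]. The regularisation of a nonsmooth Lyapunov function is familiar from control theory [3]. Our counterexamples use a discrete form of the sliding motions of Filippov [6].

## 2. Main Results

For $x\in X$ put $\partial(x)=\{f\in X^*:\|f\|\le1,\ f(x)=\|x\|\}$, so that $Jx=\|x\|\,\partial(x)$. We use the standard formulas

$$[v,x]_+:=\max_{f\in\partial(x)}f(v)=\inf_{s>0}\frac{\|x+sv\|-\|x\|}{s},\qquad [v,x]_-:=\min_{f\in\partial(x)}f(v)=-[-v,x]_+ .$$

They show that $[\cdot,\cdot]_+$ is upper semicontinuous and $[\cdot,\cdot]_-$ is lower semicontinuous on $X\times X$.

**Definition 1.** A sequence $\{z_k\}$ that is bounded and bounded away from $0$ is *singular* if there are $f_k,f_k'$ in the unit ball of $X^*$ with

$$\|z_k\|-f_k(z_k)\to0,\qquad \|z_k\|-f_k'(z_k)\to0,\qquad \inf_k\|f_k-f_k'\|>0 .$$

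A point $z\neq0$ is a *corner* if the constant sequence $z$ is singular.

By Šmulian's criteria [4, Chapter I], the corners are exactly the nonzero points at which the norm is not Fréchet differentiable, and $X$ is uniformly smooth if and only if it has no singular sequence. Cluster points are always taken in the norm topology. A cluster point of a singular sequence is clearly a corner.

**Definition 2.** The operator $A$ satisfies *condition* (S) at $x^*$ if there is a gauge $\psi$ such that, for every corner $z$, either $A$ is continuous at $x^*+z$, or some $f\in\partial(z)$ satisfies

$$\liminf_{x\to x^*+z}f(Ax)\ge\psi(\|z\|). \tag{2.1}$$

Here and below, lower limits take the value at the limit point into account. Condition (S) holds in each of the following cases:

- the norm is Fréchet differentiable on $X\setminus\{0\}$, and $A$ is arbitrary;
- $A$ is continuous;
- $A$ is strongly quasi-accretive with zero $x^*$, and is demicontinuous at $x^*+z$ for every corner $z$.

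**Theorem 1.** *Let $X$ be a real Banach space. Let $A:X\to X$ be a bounded quasi-accretive operator that satisfies* (I)*, and satisfies* (S) *at $x^*\in N(A)$. For every $x_0\in X$ there is a continuous function $T:X\times[0,\infty)\to(0,\infty)$ with the following properties.*

(a) *A process $(*)$ with $t_n\le T(x_n,\tau_n)$ for all $n$ converges strongly to $x^*$ if and only if* (1.2) *holds for some gauge $\phi$. The gauge can then be taken strictly increasing.*

(b) *If $\sigma_n>0$ and $\sum\sigma_n=\infty$, then the steps $t_n=\min\{\sigma_n,T(x_n,\tau_n)\}$ satisfy $\sum t_n=\infty$ and $t_n\to0$.*

*Proof.* By translation we may assume $x^*=0$. Put $q(x)=[Ax,x]_+\ge0$. Then (1.2) says that $q(x_n)\ge\phi(\|x_n\|)$ for all $n$.

*Necessity.* The argument is essentially that of [12], and it uses no bound on the steps. Suppose $x_n\to0$. If $x_n\ne0$, then $Ax_n\ne0$, since otherwise the process would stay at $x_n$. Hence $q(x_n)>0$ by (I). For $r>0$ only finitely many $n$ have $\|x_n\|\ge r$, so

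$$h(r)=\min\big(\{1\}\cup\{q(x_n):\|x_n\|\ge r\}\big)$$

is positive and nondecreasing. The strictly increasing gauge $\phi(r)=rh(r)/(1+r)$, $\phi(0)=0$, satisfies (1.2).

*Sufficiency.* Replace $\psi$ by the smaller gauge $r\mapsto\inf_{s\ge0}(\psi(s)+|r-s|)$. We may then assume that $\psi$ is $1$-Lipschitz and $\psi(r)\le r$. Put

$$g(x)=\min\{q(x),\psi(\|x\|)\}\ge0 .$$

The norm need not decrease along the process, so we construct a substitute for it.

*Step I. For every $z\in X$ there is $f\in\partial(z)$ with $\liminf_{x\to z}(f(Ax)-g(x))\ge0$.*

If $z=0$, take $f=0$ and use $g(x)\le\|x\|$.

Suppose $z\ne0$ is not a corner, and take $f\in\partial(z)$. Let $y_k\to z$, and choose $f_k\in\partial(y_k)$ with $f_k(Ay_k)=q(y_k)$. Then $f_k(z)\to\|z\|$, so $\|f_k-f\|\to0$. Since $A$ is bounded, $f(Ay_k)-q(y_k)\to0$.

Suppose $z$ is a corner. If $A$ is continuous at $z$, take $f\in\partial(z)$ with $f(Az)=q(z)$ and use the upper semicontinuity of $q$ at $z$. Otherwise use (2.1) and the continuity of $\psi$.

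*Step II. A Lyapunov function.* Fix $R>0$ and $\varepsilon\in(0,1]$. Let $M\ge1$ bound $\|Ax\|$ for $\|x\|\le R$, and put $\kappa=\varepsilon/M\le1$. Call $r\in(0,\varepsilon]$ *suitable* for $z$ if some $f\in\partial(z)$ satisfies

$$f(Ax)\ge g(x)-\varepsilon\qquad\text{whenever }\|x-z\|\le r. \tag{2.2}$$

By Step I every $z\in X$ has a suitable radius. Choose one, $r_z$, that exceeds half the supremum of all of them, and let $f_z$ be a corresponding functional. Define

$$V_z(x)=f_z(x)+\kappa\,(r_z-\|x-z\|),\qquad V(x)=\sup_{z\in X}V_z(x),\qquad w(x)=V(x)-\|x\|.$$

Taking $z=x$ for the lower bound, we get

$$0<\kappa r_x\le w(x)\le\varepsilon. \tag{2.3}$$

The function $V$ is $2$-Lipschitz, so $w$ is $3$-Lipschitz. We claim that

$$V(x-tAx)\le V(x)-tg(x)+2\varepsilon t\qquad\text{if }\|x\|\le R,\quad 0<t\le\frac{w(x)}{6M}. \tag{2.4}$$

Let $x'=x-tAx$. Then $\|x'-x\|\le tM\le w(x)/6$, so $w(x')\ge w(x)/2>tM$. In the supremum defining $V(x')$ we may therefore keep only those $z$ with $V_z(x')>\|x'\|+tM$. For such $z$ we have $\kappa(r_z-\|x'-z\|)>tM$. Since $\kappa\le1$, this gives $\|x-z\|<r_z$. By (2.2),

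$$V_z(x')\le V_z(x)-tf_z(Ax)+\kappa tM\le V(x)-tg(x)+2\varepsilon t .$$

Taking the supremum proves (2.4).

*Step III. The function $T$.* Take $R=\|x_0\|+10$ and fix $M$ accordingly. Let $w_k$ be the function $w$ obtained for $\varepsilon=2^{-k}$. For integers $k\ge0$ put

$$T(x,k)=\min\Big\{2^{-k},\frac{w_0(x)}{6M},\dots,\frac{w_k(x)}{6M}\Big\},$$

and let $T(x,\cdot)$ be affine on each interval $[k,k+1]$. Then $T$ is continuous, positive, and nonincreasing in its second variable.

Consider any steps with $0<t_n\le T(x_n,\tau_n)$. Suppose that $\tau_n\in[k,k+1)$ and $\|x_n\|\le R$ for $l\le n<m$. Then $\tau_m-\tau_l<2$. Summing (2.4) and using (2.3), we obtain

$$\|x_m\|+\sum_{n=l}^{m-1}t_ng(x_n)\le\|x_l\|+5\cdot2^{-k}.$$

Adding these inequalities over consecutive values of $k$ gives

$$\|x_m\|+\sum_{n=l}^{m-1}t_ng(x_n)\le\|x_l\|+10\cdot2^{-\lfloor\tau_l\rfloor} \tag{2.5}$$

whenever $\|x_n\|\le R$ for $l\le n<m$. Induction on $m$, with $l=0$, shows that $\|x_m\|\le R$ for all $m$. So (2.5) holds for all $l<m$.

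If $\tau_n\to\infty$, then (2.5) shows that $\lim\|x_n\|$ exists and that $\sum t_ng(x_n)<\infty$. Under (1.2) we have $g(x_n)\ge\chi(\|x_n\|)$ for the gauge $\chi=\min\{\phi,\psi\}$. The limit is therefore $0$, which proves (a).

For (b), suppose $\sum t_n<\infty$. Since $\|Ax_n\|\le M$, the pairs $(x_n,\tau_n)$ converge. Hence $T(x_n,\tau_n)\ge c$ for some $c>0$, and $\sum t_n\ge\sum\min\{\sigma_n,c\}=\infty$, a contradiction. Thus $\tau_n\to\infty$, and $t_n\le2^{-\lfloor\tau_n\rfloor}\to0$. ∎

The same Lyapunov function tells us when a constant bound is enough.

**Theorem 2.** *In addition to the hypotheses of Theorem 1, suppose that every singular sequence in $X$ has a cluster point.*

(a) *A process $(*)$ converges strongly to $x^*$ if and only if it is bounded and satisfies* (1.2) *for some gauge.*

(b) *For every $x_0$ and every gauge $\phi$ there is a number $T(x_0)>0$ such that each process $(*)$ with $t_n\le T(x_0)$ that satisfies* (1.2) *with this $\phi$ converges strongly to $x^*$.*

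*Proof.* We keep the notation above. We first show that, for all $R$ and $\varepsilon$,

$$\inf_{\|x\|\le R}w(x)>0. \tag{2.6}$$

Suppose $\|z_k\|\le R$ and $w(z_k)\to0$. Since $w$ is continuous and positive, $\{z_k\}$ has no cluster point. After discarding finitely many terms, it is bounded away from $0$.

By (2.3), $r_{z_k}\to0$. For large $k$, the radius $2r_{z_k}$ is at most $\varepsilon$ and is not suitable for $z_k$. Hence there are $y_k$ with $\|y_k-z_k\|\le2r_{z_k}$ and $f_k'\in\partial(y_k)$ such that

$$f_{z_k}(Ay_k)<g(y_k)-\varepsilon\le q(y_k)-\varepsilon=f_k'(Ay_k)-\varepsilon .$$

As $\{Ay_k\}$ is bounded, $\|f_{z_k}-f_k'\|$ is bounded away from $0$. Also $\|z_k\|-f_k'(z_k)\le4r_{z_k}\to0$. So a tail of $\{z_k\}$ is a singular sequence without a cluster point. This contradiction proves (2.6).

Now fix a gauge $\phi$ and numbers $0<a<R$. Put $c=\inf_{[a,R]}\min\{\phi,\psi\}$ and $\varepsilon=\min\{1,a,c/4\}$. Let $\delta$ be the infimum in (2.6) divided by $6M$, so that $\delta M\le a$. If (1.2) holds, $\|x_n\|\le R$ and $t_n\le\delta$, then (2.3) and (2.4) give

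$$V(x_{n+1})\le\begin{cases}V(x_n)-ct_n/2,&\|x_n\|\ge a,\\ 3a,&\|x_n\|<a.\end{cases} \tag{2.7}$$

In (a), necessity has already been proved. For sufficiency take $R>\sup\|x_n\|$ and any $a\in(0,R)$. Then (2.7) holds for all large $n$. Since $V\ge0$ and $\sum t_n=\infty$, its second case must occur, and from then on $\|x_n\|\le V(x_n)\le3a$. As $a$ is arbitrary, $x_n\to0$.

For (b) take $a=\|x_0\|+1$, $R=3a$ and $T(x_0)=\delta$. By (2.7) and induction, $\|x_n\|\le V(x_n)\le3a$ for all $n$. Now apply (a). ∎

*Remark 1.* In a uniformly smooth space, both (S) and the hypothesis on singular sequences are vacuous. Theorem 2 then gives [12, Theorem 1].

*Remark 2.* Suppose $A$ is strongly quasi-accretive and uniformly continuous on bounded sets. Take $\psi\le\phi$, with $\phi$ from (1.1). A functional attaining $q(z)$ then satisfies (2.2) with a radius that is bounded below for $\|z\|\le R$. So (2.6) holds in every space, and the proof also recovers the known convergence of $(*)$ in case (ii) of the Introduction.

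We turn to the converse. For $L>1$ let $\mathcal A_L$ be the class of operators $A:X\to X$ with

$$\|Ax\|\le L\|x\|\quad\text{and}\quad\langle Ax,j\rangle\ge\|x\|^2\qquad\text{for all }x\in X,\ j\in Jx .$$

These operators are bounded and strongly quasi-accretive, with $N(A)=\{0\}$. Every process for them satisfies (1.2) with $\phi(r)=r$.

**Theorem 3.** *Let $X$ be a real Banach space.*

(a) *Let $z$ be a corner. There are $L$ and $A\in\mathcal A_L$, locally Lipschitz on $X\setminus\{z\}$, with the following property. For every continuous $T:X\times[0,\infty)\to(0,\infty)$, some process $(*)$ with $x_0=z$ and $t_n\le T(x_n,\tau_n)$ converges to $z$, which is not a zero of $A$.*

(b) *Suppose some singular sequence has no cluster point. Let $x_0\ne0$, and let $\{t_n\}$ be any steps as in $(*)$. There are $L$ and a continuous $A\in\mathcal A_L$, locally Lipschitz on $X\setminus\{0\}$, such that for infinitely many $m$ the process from $x_0$ with steps $t_m,t_{m+1},\dots$ is bounded and bounded away from $0$.*

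*Proof.* Let $\{z_k\}$ be the singular sequence in question; in (a) it is constant. By rescaling we may assume $\|z_k\|=1$. With $f_k,f_k'$ as in Definition 1, put

$$\varepsilon=\inf_k\|f_k-f_k'\|\in(0,2],\qquad K=32/\varepsilon\ge16,\qquad L=4K.$$

*Step I. For every $\eta>0$ and all sufficiently large $k$ there is $y\in X$ with*

$$\|y\|\le K,\qquad [(\operatorname{sgn}s)\,y,\ z_k+sy]_-\ge4\quad\text{whenever }|s|\ge\eta. \tag{2.8}$$

Choose $h_k$ with $\|h_k\|\le1$ and $(f_k-f_k')(h_k)\ge3\varepsilon/4$. Put $c_k=\frac12(f_k+f_k')(h_k)$ and $y=(16/\varepsilon)(h_k-c_kz_k)$. Then $\|y\|\le K$.

Since $f_k(z_k)\to1$ and $f_k'(z_k)\to1$, we have $f_k(y)\ge5$ and $f_k'(y)\le-5$ for large $k$. Also $f_k(z_k),f_k'(z_k)\ge1-\eta$ for large $k$. Therefore

$$\|z_k+sy\|\ge1-\eta+5|s|\ge1+4|s|\qquad(|s|\ge\eta).$$

Any $f\in\partial(z_k+sy)$ satisfies $sf(y)=\|z_k+sy\|-f(z_k)\ge4|s|$, which is (2.8).

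*Step II. Chains and operators.* Call a pair $(x,v)$ *good* if $[v,x]_->\|x\|$ and $\|v\|<L\|x\|$. In particular $x\ne0$. A finite or infinite sequence $\{x_n\}$ is a *chain* for the steps $t_n$ if every pair $(x_n,(x_n-x_{n+1})/t_n)$ is good. The good pairs form an open set. Hence a chain remains a chain if each of its points is moved within a sufficiently small ball.

Our chains are built from two kinds of move. Suppose that

$$0<t<1/L,\qquad \tfrac34\le\|u\|\le\tfrac54,\qquad \|u-u'\|\le(K+1)t,\qquad a>0,\qquad a'=(1+bt)a .$$

Put $d=(u-u')/t$ and $v=(au-a'u')/t$. We claim that $(au,v)$ is good in each of the cases

$$(\alpha)\quad b=-2K;\qquad\qquad(\beta)\quad0\le b\le1\ \text{ and }\ [d,u]_-\ge4 .$$

Indeed, $\|d\|\le\frac32K\|u\|$, and

$$v=a\big((1+bt)d-bu\big),\qquad [v,au]_-=a\big((1+bt)[d,u]_--b\|u\|\big).$$

In case $(\alpha)$ we have $\frac12<1+bt<1$, so $[v,au]_-\ge\frac12Ka\|u\|$ and $\|v\|\le\frac72Ka\|u\|$. In case $(\beta)$ we get $[v,au]_-\ge a(4-\|u\|)>a\|u\|$ and $\|v\|\le(3K+1)a\|u\|$. This proves the claim.

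Next let $P$ be a countable set all of whose points are isolated, and let $(p,v_p)$ be good for each $p\in P$. Choose pairwise disjoint closed balls $B(p,\rho_p)$, with radii tending to $0$ along an enumeration of $P$, such that $(x,v_p)$ is good for all $x\in B(p,\rho_p)$. The radii may be taken as small as we like. Define

$$Hx=\sum_{p\in P}\max\Big\{0,\,1-\frac{\|x-p\|}{\rho_p}\Big\}\,(v_p-x). \tag{2.9}$$

On $B(p,\rho_p)$ the vector $x+Hx$ is a convex combination of $x$ and $v_p$, and off the balls it equals $x$. Hence $I+H\in\mathcal A_L$ and $(I+H)p=v_p$. Every point that is not an accumulation point of $P$ has a neighbourhood meeting only finitely many balls, so $H$ is Lipschitz near it. When $p=x_n$ belongs to a chain, we always take $v_p=(x_n-x_{n+1})/t_n$.

*Step III. Proof of* (a). For $0<t<1/L$, take $y$ from Step I with $\eta=t/2$. Put $a_1=1-t$ and $a_2=(1-2Kt)a_1$. Continue by

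$$a_{n+1}=\min\{(1+t)a_n,\ (1-2Kt)^{-1}\}$$

up to the first $N$ with $a_N=(1-2Kt)^{-1}$, and set $a_{N+1}=1$. Let

$$u_1=u_{N+1}=z,\qquad u_n=z+(-1)^n\tfrac t2\,y\quad(2\le n\le N).$$

The points $x_n=a_nu_n$ form a chain with constant step $t$ from $(1-t)z$ to $z$. Its first and last moves are of type $(\alpha)$, and the others are of type $(\beta)$. As $t\to0$, all its points lie within $O(t)$ of $z$. Moreover $N$ stays bounded, because $a_N/a_2=1+O(t)$.

Take these chains for a strictly decreasing null sequence of values of $t$. Move the points $x_2,\dots,x_N$ of each chain by less than $t$, so that it remains a chain and the points $x_1,\dots,x_N$ of all the chains are distinct and different from $z$. These points form a set $P$ whose only accumulation point is $z$.

Let $A=I+H$, where the balls in (2.9) miss $z$. Then $A$ is locally Lipschitz off $z$, and $Az=z$. For each chosen $t$, the iteration from $z$ with constant step $t$ moves to $(1-t)z$, follows the chain, and returns to $z$. We call this a *loop*. The step, diameter and duration of the loops tend to $0$.

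Let $T$ be given. For each integer $k\ge0$, compactness gives a neighbourhood $U_k$ of $z$ such that $T$ has a positive infimum on $U_k\times[k,k+2]$. Choose a loop $\Lambda_k$ in $U_k$, of duration at most $1$, whose step is below both this infimum and $1/(k+1)$. Run loops one after another, using $\Lambda_k$ whenever a loop begins at a time in $[k,k+1)$. Each $\Lambda_k$ is used only finitely often. Hence $\tau_n\to\infty$, $t_n\to0$ and $x_n\to z$, while $t_n\le T(x_n,\tau_n)$ throughout.

*Step IV. Under the hypothesis of* (b)*, let $x\neq0$ and let $\{t_n\}$ be steps as in $(*)$ with $\sup t_n<1/L$. Then there is an infinite chain that starts at $x$, has no cluster point, and satisfies $\|x_n\|\le\frac54\|x\|$.*

By homogeneity we may assume $\|x\|=1$. Passing to a subsequence, we may also assume $\|z_k-z_l\|\ge3\theta$ for $k\ne l$, where $0<\theta<1$. For a finite-dimensional subspace $Y$, only finitely many $k$ have $\operatorname{dist}(z_k,Y)<\theta$, since $Y$ contains no bounded infinite $\theta$-separated set. Put $\ell=12/\theta^2$.

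Choose $s_0\in(0,t_0)$ that is not a finite sum of numbers $\pm t_n$, and let

$$s_{n+1}=s_n-t_n\operatorname{sgn}s_n .$$

Then $s_n\ne0$ and $|s_{n+1}|\le\max\{|s_n|,t_n\}$. Call $n$ a *crossing* if $s_ns_{n+1}<0$. At a crossing, $|s_n|+|s_{n+1}|=t_n$. The index $0$ is a crossing, and there are infinitely many crossings because $\sum t_n=\infty$. It follows that $|s_n|<1/L$ and $s_n\to0$.

Choose indices $0=n_0<m_0<n_1<m_1<\cdots$ such that each $n_i$ is a crossing and

$$\ell\le\tau_{m_i}-\tau_{n_i}\le\ell+1,\qquad \tau_{n_{i+1}}-\tau_{m_i}\ge8K(\ell+1). \tag{2.10}$$

Put $e_0=x$, $y_0=0$ and $Y_{-1}=\{0\}$. Given $e_0,\dots,e_i$, let $Y_i$ be their span. Choose $e_{i+1}=z_k$ with $k$ so large that $\operatorname{dist}(e_{i+1},Y_i)\ge\theta$ and that Step I supplies a vector $y_{i+1}$ for

$$\eta=\min\{|s_n|:m_i\le n<n_{i+1}\}.$$

For $0\le\lambda\le1$, the point $p_i(\lambda)=(1-\lambda)e_i+\lambda e_{i+1}$ satisfies

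$$1\ge\|p_i(\lambda)\|\ge\operatorname{dist}(p_i(\lambda),Y_{i-1})\ge\max\{\lambda\theta,\ (1-\lambda)\theta-\lambda\}\ge\theta^2/3 .$$

For $\tau\ge0$ put $\gamma_i(\tau)=p_i(\lambda)/\|p_i(\lambda)\|$ with $\lambda=\min\{\tau/\ell,1\}$. By the choice of $\ell$, the curve $\gamma_i$ is $1$-Lipschitz. It starts at $e_i$ and equals $e_{i+1}$ for $\tau\ge\ell$. It lies in $Y_{i+1}$, at distance at least $\theta^2/3$ from $Y_{i-1}$. Thus the ranges of $\gamma_i$ and $\gamma_j$ are at least $\theta^2/3$ apart when $j\ge i+2$.

Define $u_0=e_0$ and

$$u_n=\gamma_i(\tau_n-\tau_{n_i})+s_ny_{i+1}\qquad(n_i<n\le n_{i+1}).$$

Then $\frac34\le\|u_n\|\le\frac54$ and $\|u_{n+1}-u_n\|\le(K+1)t_n$. At $n=n_i$ the latter bound uses $u_{n_i}=e_i+s_{n_i}y_i$ and the fact that $n_i$ is a crossing. Let $a_0=1$ and

$$a_{n+1}=\begin{cases}(1-2Kt_n)a_n,&n_i\le n<m_i,\\ \min\{1,(1+t_n)a_n\},&m_i\le n<n_{i+1}.\end{cases}$$

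The points $x_n=a_nu_n$ form a chain. The moves in the first range are of type $(\alpha)$. In the second range we have $u_n=e_{i+1}+s_ny_{i+1}$ and $(u_n-u_{n+1})/t_n=(\operatorname{sgn}s_n)y_{i+1}$, so the moves are of type $(\beta)$ by (2.8).

We have $1-2Kt_n\ge e^{-4Kt_n}$ and $1+t_n\ge e^{t_n/2}$. With (2.10), this gives $a_{n_i}=1$ for all $i$ and $e^{-4K(\ell+1)}\le a_n\le1$ for all $n$. If $\{x_n\}$ had a cluster point, so would $\{u_n\}$. Since $s_n\to0$, that would contradict the separation of the curves $\gamma_i$.

*Step V. Proof of* (b). We construct locally Lipschitz operators $A_k\in\mathcal A_L$ and radii $r_k\downarrow0$ with $A_kx=x$ for $\|x\|\le r_k$. Start with $A_0=I$ and $r_0=\|x_0\|$.

Given $A_k$, let $u$ solve $u'=-A_ku$, $u(0)=x_0$. Almost everywhere $\frac{d}{d\tau}\|u\|\le-\|u\|$. So $u$ has bounded speed, exists for all $\tau\ge0$, and tends to $0$. The operator $A_k$ is Lipschitz near each compact piece of this trajectory. Hence Euler's method converges to $u$ uniformly on bounded time intervals as the mesh tends to $0$.

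We can therefore choose $m>k$, with $\sup_{n\ge m}t_n<1/L$, such that the process for $A_k$ with steps $t_m,t_{m+1},\dots$ has an iterate of norm less than $r_k/2$. Let $x_N$ be the first such iterate. It is nonzero, since $\|x_{n+1}\|\ge(1-Lt_{m+n})\|x_n\|$.

Keep $x_0,\dots,x_N$ and continue by the chain of Step IV for the remaining steps. Move the points $x_n$, $n>N$, by small amounts tending to $0$. We may then assume that the points $x_n$, $n\ge N$, still form a chain without a cluster point, are distinct, differ from $x_0,\dots,x_{N-1}$, and have norm less than $r_k$. Choose $r_{k+1}$ with $0<r_{k+1}<\inf_n\|x_n\|$. Note that $r_{k+1}<r_k/2$.

Apply (2.9) to $P=\{x_n:n\ge N\}$, with balls that lie in $\{r_{k+1}<\|x\|<r_k\}$ and miss $x_0,\dots,x_{N-1}$. Put $A_{k+1}=A_k+H$. This operator equals $I+H$ for $\|x\|\le r_k$ and equals $A_k$ for $\|x\|\ge r_k$. It therefore has the required properties, and $\{x_n\}$ is its process with steps $t_m,t_{m+1},\dots$.

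The pointwise limit $A=\lim A_k$ belongs to $\mathcal A_L$ and agrees with $A_k$ on $\{\|x\|\ge r_k\}$. It is locally Lipschitz off $0$, and it is continuous at $0$ because $\|Ax\|\le L\|x\|$. Each sequence constructed above is a process for $A$ that is bounded and bounded away from $0$. ∎

## 3. Consequences and Concluding Remarks

(i) *The exact hypotheses.* Let $E\subset X\setminus\{0\}$. Consider all bounded strongly quasi-accretive operators with zero $x^*=0$ that are demicontinuous at each point of $E$. Then:

- the conclusion of Theorem 1 holds for all of them if and only if $E$ contains every corner;
- conclusion (b) of Theorem 2 holds for all of them if and only if every singular sequence has a cluster point in $E$.

The "if" parts are Theorems 1 and 2. Note that the second condition, applied to constant sequences, implies the first. For the "only if" parts, apply Theorem 3(a) to a corner outside $E$, or Theorem 3(b) to a singular sequence with no cluster point at all. The same statements hold with continuity in place of demicontinuity.

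In particular, the table lists exactly the spaces in which every bounded strongly quasi-accretive operator of the stated type admits, for every $x_0$, a step bound that forces $(*)$ to converge to its zero.

| Operators | Continuous bound $T(x_n,\tau_n)$ | Constant bound $T(x_0)$ |
|---|---|---|
| no continuity assumed | Fréchet differentiable norm | uniformly smooth norm |
| demicontinuous, or continuous | all Banach spaces | every singular sequence has a cluster point |

The theorem of Xu and Roach supplies the sufficiency half of the upper right entry.

(ii) *Spaces that are not uniformly smooth.* The $\ell^2$-sum of the planes $(\mathbb R^2,\|\cdot\|_k)$, $k=2,3,\dots$, has a Fréchet differentiable norm but is not uniformly smooth. Theorem 1 applies there with no continuity assumption.

Theorem 2 applies to all finite-dimensional spaces, and also to the following norms. Let $(X,|\cdot|)$ be uniformly smooth with closed unit ball $B$. Let $C$ be compact, convex and symmetric, and give $X$ the norm whose unit ball is $\operatorname{conv}(B\cup C)$. Write a singular sequence of unit vectors as $z_k=\lambda_kb_k+(1-\lambda_k)c_k$, with $b_k\in B$, $c_k\in C$ and $\lambda_k\in[0,1]$. Uniform convexity of the original dual norm gives $|\frac12(f_k+f_k')|\le1-\delta$ for some $\delta>0$. Hence

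$$\tfrac12(f_k+f_k')(z_k)\le1-\delta\lambda_k .$$

So $\lambda_k\to0$, and $\{z_k\}$ has a cluster point in $C$. Such norms need not even be smooth. In a Hilbert space of dimension at least two, with $|e|=1$ and $C=[-2e,2e]$, the point $2e$ has many norming functionals.

(iii) *Spaces that are not superreflexive.* Such a space always has a singular sequence without a cluster point. By James's theorem [7], uniformly non-square spaces are reflexive. They are then superreflexive, since uniform non-squareness passes to finitely representable spaces. So for each $k\ge2$, every closed subspace of finite codimension contains unit vectors $z_k,y_k$ with $\|z_k\pm y_k\|>2-1/k$.

Take $f_k\in\partial(z_k+y_k)$ and $f_k'\in\partial(z_k-y_k)$. The numbers $f_k(z_k)$, $f_k'(z_k)$, $f_k(y_k)$ and $-f_k'(y_k)$ all exceed $1-1/k$, so $\{z_k\}$ is singular. Choosing $z_k$ in the kernels of $f_2,\dots,f_{k-1}$ makes it $\frac12$-separated.

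Thus, for strongly quasi-accretive operators and a constant step bound, uniform continuity cannot be weakened to continuity in $c_0$, $\ell^1$, $L^1[0,1]$ or $C[0,1]$, under any equivalent norm. On the other hand, superreflexive spaces have equivalent uniformly smooth norms [5]. A space can therefore be renormed to belong to the lower right entry of the table if and only if it is superreflexive.

(iv) *Computable steps.* The function $T$ of Theorem 1 depends on the unknown solution. For continuous operators it can be replaced by a rule that uses only values of $A$. The one-step estimate in the proof is the usual one from the uniformly continuous theory (compare [2]).

**Theorem 4.** *Let $X$ be a real Banach space, and let $A:X\to X$ be a continuous bounded quasi-accretive operator satisfying* (I)*. Given $x_0$, put $\varepsilon_n=e^{-\tau_n}$, and let $t_n$ be the first $t$ among $\varepsilon_n,\varepsilon_n/2,\varepsilon_n/4,\dots$ with*

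$$\|A(x_n-tAx_n)-Ax_n\|\le\varepsilon_n .$$

*Then $\sum t_n=\infty$ and $t_n\to0$. The process converges strongly to $x^*\in N(A)$ if and only if* (1.2) *holds for some gauge.*

*Proof.* Continuity at $x_n$ shows that $t_n$ exists. Assume $x^*=0$, and choose $f\in\partial(x_{n+1})$ with $f(Ax_{n+1})=q(x_{n+1})$. Then

$$\|x_{n+1}\|=f(x_n)-t_nf(Ax_n)\le\|x_n\|-t_nq(x_{n+1})+t_n\varepsilon_n .$$

Since $t_n\le1$, we have $\sum t_n\varepsilon_n\le e\int_0^\infty e^{-s}\,ds=e$. Hence $\|x_n\|$ converges and $\sum t_nq(x_{n+1})<\infty$.

Suppose $\sum t_n<\infty$. Since $\{Ax_n\}$ is bounded, $x_n$ converges to some $\bar x$. Also $\varepsilon_n\ge c>0$ and $t_n\to0$. For large $n$ the trial step $2t_n$ was therefore rejected, so $\|A(x_n-2t_nAx_n)-Ax_n\|>c$. This contradicts continuity at $\bar x$. Thus $\sum t_n=\infty$ and $t_n\le\varepsilon_n\to0$.

Now (1.2) forces $\lim\|x_n\|=0$. Necessity was proved in Theorem 1. ∎

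*Remark.* The operators of Theorem 3 are quasi-accretive, and we do not claim that they are accretive. The necessity statements above therefore concern the quasi-accretive class of [12].
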